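# Some Limits of Branch-and-Cut for the Random Three-Index Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The axial three-index assignment problem asks for a cheapest partition of three disjoint $n$-sets into triplets, each with one element from every set. Polyhedral methods for it add facets and other cuts to the linear programming relaxation, and then branch. We study these methods when the costs are independent and uniform. An algorithm may branch on any set of variables within one assignment constraint. At every node it receives, free of charge, all valid inequalities with nonnegative integer coefficients and right-hand side at most $\varepsilon n$, followed by $n^{1-\zeta}$ rounds of all split cuts. We show that for every $\zeta>0$ and all small enough $\varepsilon>0$, with probability tending to one, such an algorithm needs $2^{\varepsilon n}$ nodes to prove optimality. Plain enumeration needs only $2^{O(n)}$. Furthermore, the relative integrality gap stays bounded away from zero, and closing any fixed fraction of it already takes exponentially many nodes.

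## 1. Introduction

Let $I,J,K$ be disjoint $n$-sets. We call them *parts*, the elements of $V=I\cup J\cup K$ *vertices*, and the triplets in $I\times J\times K$ *edges*. A *matching* is a set of disjoint edges, and an *assignment* is a matching of size $n$. The *(axial) three-index assignment problem*, AP3, is

$$\min\{cx : Ax=\mathbf 1,\ x\in\{0,1\}^{n^3}\},$$

where $A$ is the vertex-edge incidence matrix. Let $P=\{x\ge0:Ax=\mathbf 1\}$, and let $P_I$ be the convex hull of the assignments. The minima of $cx$ over these polytopes are denoted $z_{LP}$ and $z_{IP}$.

Balas and Saltzman [3] identified the clique facets of $P_I$ and showed how to separate them. Their purpose was an algorithm that adds violated facets and branches when it finds none, and they later built one [4]. Faster separation routines and further facets appear in [2,12,17]. Such methods are commonly tested on random costs. We ask how far they can go on these costs if separation is free.

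Throughout, the $c_e$ are independent and uniform on $[0,n^2]$; the scale is only a convenience. "W.h.p." means with probability tending to 1 as $n\to\infty$.

Let $R_t$ be the set of points of $P$ that satisfy *every* inequality $ax\le b$ valid for $P_I$ with $a$ nonnegative and integral and $b\le t$. Thus $R_1$ already includes all clique facets. The *split closure* [9] of a convex set $Q$ is

$$SC(Q)=\bigcap_{a,b\text{ integral}}\operatorname{conv}\big(\{x\in Q:ax\le b\}\cup\{x\in Q:ax\ge b+1\}\big),$$

and $SC^r$ is its $r$-th iterate. Split cuts include Chvátal–Gomory, Gomory mixed-integer and lift-and-project cuts. No bound is placed on the number of cuts, their density or their coefficients.

In a *branching tree*, each internal node specifies a set $U$ of edges through a common vertex, possibly a single edge. Its two children impose $x(U)=0$ and $x(U)=1$, where $x(U)=\sum_{e\in U}x_e$. Each leaf thus defines a face $F$ of $P$. The tree *$(t,r)$-certifies* the value $z$ if

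$$SC^r\big(R_t\cap F\cap\{x:cx<z\}\big)=\emptyset\quad\text{for every leaf.}$$

Since $SC$ is monotone, this accounts for cuts inherited from ancestors and for cuts derived from the objective cutoff, as long as their total rank is at most $r$. To prove optimality is to certify $z_{IP}$.

**Theorem 1.1.** *For all $\eta,\zeta>0$ there is an $\varepsilon>0$ such that w.h.p. every branching tree that $(\varepsilon n,\lfloor n^{1-\zeta}\rfloor)$-certifies $z_{LP}+\eta n$ has at least $2^{\varepsilon n}$ leaves.*

**Theorem 1.2.** *W.h.p. $z_{LP}\le(3+o(1))n$ and $z_{IP}\ge 3.0004\,n$.*

**Corollary 1.3.** *For every $\zeta>0$ and all small enough $\varepsilon>0$, w.h.p. the smallest branching tree that $(\varepsilon n,\lfloor n^{1-\zeta}\rfloor)$-certifies $z_{IP}$ has $2^{\Theta(n)}$ leaves.*

So all these cuts together can improve on enumeration by at most a constant factor in the exponent. The constants we obtain are very small. The results do not cover branching on general disjunctions, cuts of higher rank, or semidefinite bounds.

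Random AP3 was studied by statistical physics methods in [18] and by heuristics in [16]. The estimate $\mathbb Ez_{IP}=\Theta(n)$ is due to Frankston, Kahn, Narayanan and Park [14]. We know of no earlier superpolynomial bound on the tree size in this model, even without cuts. The closest results concern other problems. Chvátal [7] treated stable sets in random graphs. Frieze and Pegden [15] treated the random Euclidean traveling salesman problem, and Pegden and Sevekari [20] extended their work to comb inequalities of bounded size. Lower bounds for general disjunctions on specially constructed polytopes are given in [11]. By contrast, random 0-1 programs with a fixed number of constraints are solved by trees of polynomial size [10].

Several of our tools are borrowed. Rank bounds by a nested family of surviving points go back to [8,6]. Local realization in sparse graphs comes from [1], and propagation along the trees around a fixed region from [22]. The count of leaves follows the game of [21]. The new difficulties are that the constraints are equations, so a local change must be corrected globally, and that a split cut may involve every variable.

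Section 2 proves Theorem 1.2. Section 3 finds a sparse expanding set of edges that supports nearly optimal fractional solutions. Section 4 shows that suitable such solutions lie in $R_{\varepsilon n}$, and Section 5 that they survive the split cuts. Section 6 deals with branching.

A *potential* is a vector $\pi$ indexed by vertices, and $\pi(e)=\sum_{v\in e}\pi_v$. It is *trivial* if it is constant on each part and the three constants sum to zero. We write $t^+=\max(t,0)$ and $t^-=(-t)^+$.

## 2. The Gap of the Linear Programming Relaxation

In this section we prove the two halves of Theorem 1.2. The first uses the argument of Dyer, Frieze and McDiarmid [13].

**Proposition 2.1.** *W.h.p. $z_{LP}\le 3n+n^{2/3}$.*

*Proof.* We may replace $c$ by the stochastically larger $n^2\hat c$, where the $\hat c_e$ are independent exponentials of mean 1. The rank of $A$ is $3n-2$ [3, Lemma 3.1]. Perturb the right-hand side so that the program is nondegenerate and its feasible bases are feasible for the original one. Almost surely there is a unique optimal basis. Let $\pi$ be its dual solution for $\hat c$.

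A given feasible basis is optimal exactly when $\hat c_e\ge\pi(e)$ for all nonbasic $e$. Hence, given the optimal basis and its costs, the nonbasic quantities $\hat c_e-\pi(e)^+$ are independent exponentials of mean 1. So $\sum_e\hat c_e$ is the sum of $X=\sum_e\pi(e)^+$ and of $n^3-(3n-2)$ exponentials independent of $X$. It follows that $X$ has mean and variance $3n-2$. The optimal value is $n^2\sum_v\pi_v=\sum_e\pi(e)\le X$, and Chebyshev's inequality applies. ∥

**Proposition 2.2.** *W.h.p. $z_{IP}\ge3.0004\,n$.*

*Proof.* Let $\theta=\exp(1)$. Put $Z=\sum_M\exp(-c(M)/\theta)$, summed over assignments, and $Y_i=\sum_{e\ni i}\exp(-c_e/\theta)$ for $i\in I$. Given the multiset of costs at each $i\in I$, the mean of $Z$ is $(n!)^2\prod_i(Y_i/n^2)$. By Markov's inequality, w.h.p.

$$z_{IP}\ge-\theta\log Z\ge\theta\Big(2n-\sum_i\log Y_i\Big)-o(n).$$

The $Y_i$ are independent and identically distributed, with mean at most $\theta$. They converge in law to a variable $Y$ with

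$$\mathbb E\exp(-sY)=\exp(-\theta u(s)),\qquad u(s)=\int_0^s\frac{1-\exp(-t)}t\,dt.$$

Apply the weak law of large numbers to $\log(Y_i+\delta)$ and let $\delta\to0$. W.h.p. this gives $z_{IP}/n\ge\theta(2-\mathbb E\log Y)-o(1)$.

Let $s(u)$ be the inverse of $u(s)$, and let $h(u)=\log(s(u)/u)$. If $W$ is an independent exponential of mean 1, then $U=u(W/Y)$ is exponential of mean $1/\theta$. Therefore $\mathbb E\log Y=\log\theta-\mathbb Eh(U)$. Integrating by parts,

$$\theta(2-\mathbb E\log Y)=\theta+\mathbb Eh'(U),\qquad h'(u)=\frac1{1-\exp(-s)}-\frac1u .$$

The partial fraction expansion of $\coth$ gives

$$1+\frac s2+\frac{s^2}{12}-\frac{s^4}{720}\le\frac s{1-\exp(-s)}\le1+\frac s2+\frac{s^2}{12}.$$

Also $(1+s/4+s^2/144)^2\ge(1-s^2/144)(1+s/2+s^2/12)$. Comparing derivatives, we get $u(s)\ge s/(1+s/4+s^2/144)$. Hence

$$h'(u)\ge\tfrac14+q(s),\qquad q(s)=\tfrac{11}{144}s-\tfrac1{720}s^3 .$$

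Since $ds/du\ge1+s/2\ge1+u/2$, we have $s\ge u+u^2/4$. We claim that $h'(u)\ge\frac14+q(u+u^2/4)$. For $s\le4$ this holds because $q$ increases on $[0,4]$. For $s\ge4$ we have $h'\ge1-1/u\ge\frac{17}{36}=\frac14+\frac29$, while $q<\frac29$ on $[0,\infty)$. Taking expectations,

$$\theta+\mathbb Eh'(U)\ge\theta+\frac14+\frac{11}{144}\Big(\frac1\theta+\frac1{2\theta^2}\Big)-\frac1{720}\Big(\frac6{\theta^3}+\frac{18}{\theta^4}+\frac{45}{2\theta^5}+\frac{45}{4\theta^6}\Big)=3.00043\ldots\quad\|$$

## 3. A Sparse Subproblem

In this section we construct a hypergraph $G$ of bounded degree, on which the rest of the argument takes place. We first need three auxiliary results.

A uniformly random assignment $M$ satisfies

$$\Pr(E\subseteq M)\le(\exp(2)/n^2)^{|E|}\quad\text{for every edge set }E.\tag{3.1}$$

The following lemma is a variant of the bound in [14]. We use the resampling proof of [19].

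**Lemma 3.1.** *There is an absolute constant $C_1$ such that w.h.p. some assignment $M$ has $\sum_{e\in M}c_e^2\le C_1n$.*

*Proof.* Let $\rho=30/n^2$. Let $W_1,W_2,\dots$ be independent sets, each containing every edge independently with probability $\rho$. Couple them with the costs so that $c_e\le30j$ on $W_j$.

Let $X$ be a random set of law $\mu$ satisfying (3.1), and let $W$ be an independent copy of $W_1$. Let $X'$ be drawn afresh from the conditional law of $X$ given $X\cup W$. Then $X'\setminus W\subseteq X\cap X'$. The likelihood ratio of $X\cup W$ with respect to $W$ is $\Lambda=\sum_{E\subseteq X\cup W}\mu(E)\rho^{-|E|}$, and

$$\mathbb E\big[\Lambda\,4^{|X\cap X'|}\mid X\big]=\sum_E\mu(E)(4/\rho)^{|E\cap X|}\le\sum_{E'\subseteq X}\Big(\frac{4\exp(2)}{\rho n^2}\Big)^{|E'|}\le2^{|X|}.$$

A likelihood ratio has $\mathbb E\log\Lambda\ge0$ and $\Pr(\Lambda<1/n)\le1/n$. So Jensen's inequality gives $\mathbb E|X\cap X'|\le\mathbb E|X|/2$. Markov's inequality gives $|X\cap X'|\le|X|/2+\log_2n$ with probability at least $1-2/n$.

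Start from a uniform assignment $M_0$ independent of the $W_j$, and put $X_j=M_j\setminus(W_1\cup\dots\cup W_j)$. Draw $M_{j+1}$ from the conditional law of $M_j$ given $W_1,\dots,W_j$ and $X_j\cup W_{j+1}$. Since $X_j\subseteq M_0$, it satisfies (3.1) given $W_1,\dots,W_j$, and the preceding paragraph applies. Resampling does not change the joint law of the assignment and $W_1,\dots,W_j$.

Let $k=\lceil2\log_2n\rceil$. It follows that w.h.p. $X_k=\emptyset$ and, for every $j\le k$, the assignment $M_k$ has at most $n2^{-j}+2\log_2n$ edges of cost above $30j$. Summing over $j$ proves the lemma. ∥

For a hypergraph $H$, let $B_{uv}$ be the number of edges containing the distinct vertices $u,v$, and let $B_{vv}=0$. Let $B_0$ have entries $1/n$ between different parts and 0 within parts. Put $\alpha=10^{-11}$.

**Lemma 3.2.** *There is an absolute constant $D_0\ge10^4$ such that, for each fixed $D\ge D_0$, the union $H$ of $D$ independent uniform assignments w.h.p. has no repeated edge and satisfies:*

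*(a) $\|B-DB_0\|_2\le6\sqrt D$;*

*(b) any three sets of at least $\alpha n$ vertices, one in each part, span at least $10n$ edges.*

*Proof.* The expected number of repeated edges is $O(1/n)$. By [5], the norm on $\mathbf 1^\perp$ of a sum of $D$ independent uniform permutation matrices tends in probability to $2\sqrt{D-1}$. Applying this to each pair of parts gives (a).

In (b) the expected number of edges is at least $\alpha^3Dn$. By Azuma's inequality for random permutations, the number falls below half of this with probability at most $\exp(-\alpha^6Dn/64)$. There are at most $8^n$ choices of the sets. ∥

A subgraph $H'$ of a hypergraph $H$ is *large* if it has at least $n/2$ vertices in each part and each of its vertices lies in at most three edges of $H\setminus H'$. The next lemma completes an almost feasible point to a feasible one.

**Lemma 3.3.** *For every $\xi>0$ there is a $\beta>0$ with the following property. Let $H_0$ satisfy the conclusions of Lemma 3.2 with $D=D_0$. Let $H'$ be a large subgraph whose vertex set $V'$ has equal parts. Let $x,y\ge0$ be supported on triplets within $V'$, with $Ax\le\mathbf 1$, $\sum x_e\ge(1-\beta)n$ and $Ay\le\beta\mathbf 1$. Then there are $0\le x'\le x$ and $z\ge0$, with $z$ supported on $H'$, such that $\sum z_e\le\xi n$ and $A(x'+y+z)=\mathbf 1$ on $V'$.*

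*Proof.* All vertex vectors are indexed by $V'$. Put $d=\mathbf 1-Ax$, so that $0\le d\le \mathbf 1$ and $\sum d_v\le3\beta n$. By duality it suffices to show that

$$\pi(\mathbf 1-Ay)-\sum x_e\pi(e)^+=\pi d-\pi Ay-\sum x_e\pi(e)^-\le\xi n\tag{3.2}$$

whenever $\pi(f)\le1$ for all $f\in H'$. Define

$$Q=\sum_vd_v\pi_v^-+\sum_e x_e\pi(e)^-,\qquad\Phi(t)=\sum_v(\pi_v-t)^+,\qquad\Psi(t)=\sum_v(\pi_v^--t)^+ .$$

By (b), the $\lceil\alpha n\rceil$ highest vertices of the three parts span an edge of $H'$. Adding a trivial potential does not affect (3.2), so we may assume that at most $3\alpha n$ vertices have $\pi_v>1/3$.

For $t\ge3$, let $U=\{v:\pi_v>t\}$ and $U'=\{v:\pi_v<-t/3\}$. Every edge of $H'$ that meets $U$ also meets $U'$. By (a),

$$(D_0-3)|U|\le D_0|U||U'|/n+6\sqrt{D_0|U||U'|},$$

which forces $|U'|\ge12|U|$. Integrating over $t$ gives $\Phi(t)\le\Psi(t/3)/4$.

For every triplet $e$ and every $s\ge0$,

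$$\sum_{v\in e}(\pi_v^--s)^+\le\pi(e)^-+\sum_{v\in e}(\pi_v-s/2)^+,$$

because when the left side is positive, at most two vertices of $e$ have $\pi_v>0$. Summing with weights $x_e$ gives $\Psi(s)\le Q+\Phi(s/2)$. Hence $\Phi(t)\le(Q+\Phi(t/6))/4$ for $t\ge3$.

Since $\Phi(1/2)\le\Phi(3)+8n$, we get $\Phi(3)\le Q/3+3n$. By induction, $\Phi(3\cdot6^j)\le Q/3+3n4^{-j}$. Also $\Psi(0)\le Q+\Phi(0)\le4Q/3+12n$. With $t=3\cdot6^j$, the left side of (3.2) is at most

$$3\beta nt+\Phi(t)+\beta\Psi(0)-Q\le\big(3\beta t+3\cdot4^{-j}+12\beta\big)n,$$

provided $\beta\le1/2$. Choose $j$ large and then $\beta$ small. ∥

We now construct $G$. It suffices to prove Theorem 1.1 for small $\eta,\zeta$ and with $r=\lfloor n^{1-2\zeta}\rfloor$ rounds. Choose constants in this order:

- $\lambda=\eta/40$ and $p=100/\zeta$;
- $\xi$ with $(\xi C_1D_0^3)^{1/2}\le\lambda\eta/5$;
- $\beta$ from Lemma 3.3, and $T=20/\beta$;
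- $D$ sufficiently large in terms of all of these, and $\tau=D^{-3}$.

Write $c$ as the coordinatewise minimum of independent arrays $c^i$, $0\le i\le D_0+D$, whose entries are independent with $\Pr(c^i_e>t)=(1-t/n^2)^{\lambda_i}$. Here $\lambda_0=1-2\lambda$, the next $D_0$ exponents are $\lambda/D_0$, and the last $D$ are $\lambda/D$. The array $c^i$ is stochastically at most $c/\lambda_i$.

For $i\ge1$, let $M^i$ be the assignment minimizing $\sum(c_e^i)^2$. By symmetry the $M^i$ are independent uniform assignments. By Lemma 3.1, w.h.p.

$$\sum_{e\in M^i}c_e^2\le C_1n/\lambda_i^2 .\tag{3.3}$$

Let $H_0$ be the union of the first $D_0$ of them, and $H$ the union of the last $D$. Let $G_0$ be obtained from $\{e:c_e^0<T\}$ by deleting all edges at vertices of degree above $T^2$. Put $G=G_0\cup H_0\cup H$. W.h.p. its degrees lie between $D$ and $2D$. By (3.1) and independence,

$$\Pr(E\subseteq G)\le(8D/n^2)^{|E|}\quad\text{for every edge set }E.\tag{3.4}$$

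**Proposition 3.4.** *W.h.p. there is an $\bar x\ge0$ supported on $G_0$ with $A\bar x\le\mathbf 1$, $\sum\bar x_e\ge(1-\beta/2)n$ and $c\bar x\le z_{LP}+\eta n/5$.*

*Proof.* Let $f(c)=\min_{x\in P}\sum\min(c_e,T)x_e$. Changing the costs at one $i\in I$ changes $f$ by at most $T$. By the bounded differences inequality, $f(c)$ and $f(c^0)$ are w.h.p. within $o(n)$ of their means. Also $\mathbb Ef(c^0)\le\mathbb Ef(c)/(1-2\lambda)$ and $f(c)\le z_{LP}$. By Proposition 2.1, w.h.p. $f(c^0)\le z_{LP}+7\lambda n\le4n$.

Let $\bar x$ be the restriction to $G_0$ of a point attaining $f(c^0)$. The edges with $c^0_e\ge T$ carry mass at most $4n/T$. W.h.p. at most $2Tn$ edges have $c_e^0<T$, so at most $6n/T$ vertices have degree above $T^2$ among them. The total mass lost is at most $10n/T=\beta n/2$. ∥

For $X\subseteq V$, put $m(X)=\sum_{e\in G}(|e\cap X|-1)^+$.

**Proposition 3.5.** *W.h.p. every $X$ with $1\le|X|=s<n/(8D)$ satisfies*

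$$m(X)\le s\Big(1+\frac{4\log D}{\log(n/(8Ds))}\Big).$$

*Proof.* Put $\chi=n/(8Ds)$. At most $s^2n$ triplets have exactly two vertices in $X$, and at most $s^3$ have three. Expanding the product $\chi^{m(X)}$ and using (3.4) gives $\mathbb E\chi^{m(X)}\le\exp(2s)$. So the probability that some $s$-set has $m(X)\ge s+j$ is at most

$$\binom{3n}s\exp(2s)\,\chi^{-s-j}\le D^{2s}\chi^{-j}.$$

For the least integer $j>4s\log D/\log\chi$, this is at most $\min(D^{-2s},\chi^{-1/2})$. The sum over $s$ tends to 0. ∥

From now on we assume that all the above events hold and that $n$ is large. A *gradient on $G'$* is an edge vector that equals $\pi(f)$ on $G'$, for some potential $\pi$, and vanishes elsewhere.

**Proposition 3.6.** *Let $G'$ be a large subgraph of $G$.*

*(a) Every vector $b$ on the vertices of $G'$ with equal sums on the three parts equals $Aw$ for a unique gradient $w$ on $G'$.*

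*(b) Every gradient $w$ on $G'$ satisfies $\|w\|_p\le\|Aw\|_p/(6p)$.*

*(c) Let $a$ be an integral vector on $G'$, and let $a^\perp$ be its orthogonal projection on the vectors $y$ supported on $G'$ with $Ay=0$. Then there is an integral potential $\kappa$ such that $a'_f=a_f-\kappa(f)$, $f\in G'$, satisfies $\|a'\|_2\le C_2\|a^\perp\|_2$. Here $C_2$ depends only on $D$.*

*Proof.* Let $A'$ be the incidence matrix of $G'$, and let $B$ refer to $H$. The matrix $A'A'^{\mathsf T}$ differs from the corresponding submatrix of $D\,\mathrm{Id}+B$ by a symmetric matrix with absolute row sums at most $3(D_0+T^2+3)$. The matrix $B/D-B_0$ has $\ell_2$-norm at most $6/\sqrt D$ and $\ell_\infty$-norm at most 4. By Riesz–Thorin interpolation and the choice of $D$, the matrix $A'A'^{\mathsf T}/D$ is therefore within $1/10$ of the submatrix of $\mathrm{Id}+B_0$, in both the $\ell_2$ and the $\ell_p$ operator norm.

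Call a potential on the vertices of $G'$ *balanced* if its sums on the three parts have a common value $\mu n$. Every potential becomes balanced when a suitable trivial one is added. For balanced $\pi$ we have $(\mathrm{Id}+B_0)\pi=\pi+2\mu\mathbf 1$. The average of this vector is at least $3|\mu|$ in absolute value, so its $\ell_p$-norm is at least $\frac35\|\pi\|_p$. Hence

$$\|A'A'^{\mathsf T}\pi\|_p\ge\tfrac12D\|\pi\|_p,\qquad\|A'^{\mathsf T}\pi\|_2^2\ge0.9D\|\pi\|_2^2 .\tag{3.5}$$

So the kernel of $A'^{\mathsf T}$ consists of the trivial potentials, which proves (a). Since $\|A'^{\mathsf T}\pi\|_p\le3(2D)^{1/p}\|\pi\|_p$, we also get (b).

For (c), write $a=a^\perp+A'^{\mathsf T}\pi$. Then $\pi(f)$ is within $|a_f^\perp|$ of an integer. It suffices to write $\pi$ as the sum of an integral potential, a trivial potential, and a remainder $\tilde\pi$ with $\|\tilde\pi\|_2=O(\|a^\perp\|_2)$. If $\|a^\perp\|_2^2\ge10^{-8}n$, rounding $\pi$ to the nearest integers does this. Assume the contrary.

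Divide $\mathbb R/\mathbb Z$ into $10^4$ equal arcs. Call an arc *popular* for a part if it contains $\pi_v$ for at least $\alpha n$ vertices of that part. By Lemma 3.2(b), three popular arcs, one for each part, span at least $n$ edges of $G'$. One of these edges has $|a_f^\perp|<10^{-4}$. So the three midpoints sum to within $2.5\cdot10^{-4}$ of an integer. Fix one such triple of arcs and vary one arc at a time. We obtain a decomposition with $|\tilde\pi_v|\le1/2$ everywhere and $|\tilde\pi_v|\le10^{-3}$ for all but $10^{-6}n$ vertices.

Balancing $\tilde\pi$ changes each entry by at most $0.005$. After this, the set $Y=\{v:|\tilde\pi_v|>0.01\}$ has at most $10^{-6}n$ elements, and $|Y|\le10^4\|\tilde\pi\|_2^2$. An edge with at most one vertex in $Y$ has $|\tilde\pi(f)|\le0.525$, and therefore $|\tilde\pi(f)|\le2|a_f^\perp|$. By Lemma 3.2(a), at most $10^{-5}D|Y|$ edges have two or more vertices in $Y$, and each has $\tilde\pi(f)^2\le3$. Now (3.5) gives

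$$0.9D\|\tilde\pi\|_2^2\le4\|a^\perp\|_2^2+0.3D\|\tilde\pi\|_2^2 .\quad\|$$

We will apply many corrections in succession, on shrinking subgraphs. A dyadic argument of Rademacher–Menshov type bounds their sum.

**Lemma 3.7.** *Let $G^1\supseteq\dots\supseteq G^k$, $k\le n$, be large subgraphs of $G$, and let $w^i$ be a gradient on $G^i$. For an interval $\Gamma$ of indices put $w^\Gamma=\sum_{i\in\Gamma}w^i$. If $\|Aw^\Gamma\|_\infty\le\delta$ for all $\Gamma$, then $\|w^\Gamma\|_\infty\le4n^{3/p}\delta$ for all $\Gamma$.*

*Proof.* Put $b=n^{1/p}\delta$. If $\Gamma$ ends at $j$, then the restriction of $w^\Gamma$ to $G^j$ is a gradient on $G^j$. Each vertex of $G^j$ lies in at most three other edges of $G$. So Proposition 3.6(b) gives

$$\big\|w^\Gamma|_{G^j}\big\|_p\le\frac{b+\|w^\Gamma\|_p}{2p}.$$

Let $N_h$ be the maximum of $\|w^\Gamma\|_p$ over intervals of length at most $2^h$. The inequality shows that $N_0\le b$. Split a longer interval into halves $\Gamma_1,\Gamma_2$, where $\Gamma_1$ ends at $j$. The restriction of $w^{\Gamma_1}$ to the complement of $G^j$ and the vector $w^{\Gamma_2}$ have disjoint supports. Hence

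$$N_{h+1}\le2^{1/p}N_h+\frac{b+N_h}{2p}.$$

Thus $N_{h+1}+b\le2^{2/p}(N_h+b)$, and the result follows. ∥

## 4. Inequalities with Small Right-Hand Side

We now show that certain points supported on $G$ look like averages of assignments on every small vertex set.

Put $\sigma=\tau^2/4$, and fix an odd integer $\ell\ge1+2/\sigma$. By Proposition 3.5 there is a constant $\varepsilon_0>0$ such that

$$m(X)\le\Big(1+\frac1{6\ell}\Big)|X|\quad\text{whenever }|X|\le\varepsilon_0n.\tag{4.1}$$

A *cycle* of length $j\ge2$ is a cycle of length $2j$ in the vertex-edge incidence graph. Obtain $G^*$ from $G$ by deleting one edge from each cycle of length at most $\ell$. By (3.4) the expected number of these cycles is bounded, so w.h.p. only $o(n)$ edges are deleted. Each vertex loses at most one edge. Otherwise the edges of two short cycles would span a set $X$ of bounded size with $m(X)>|X|$, contrary to Proposition 3.5.

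Call $x\in P$ *loose* if it is supported on $G^*$, its fractional components are all at least $\sigma$, and every vertex that lies in a fractional edge lies in at least three.

**Proposition 4.1.** *Let $x$ be loose and $|S|\le\varepsilon_0n$. There is a random 0-1 vector $\omega$, indexed by the edges meeting $S$, that has mean $x$ on these edges and selects exactly one edge at each vertex of $S$.*

*Proof.* Discard the edges with integral values and the vertices covered by edges of value 1. Any two remaining edges at a vertex have total value at most $1-\sigma$. We use induction on $|S|$. Call an edge *linked* if it has at least two vertices in $S$.

Suppose some $v\in S$ lies in at most one linked edge. Take $\omega$ for $S\setminus\{v\}$. If $v$ is not yet covered, select one of its unlinked edges with probability proportional to $x$. This gives the correct means.

Otherwise, the incidence graph between $S$ and the linked edges has minimum degree at least 2. By (4.1), the sum of $\deg-2$ over its nodes is $2m(S)-2|S|\le|S|/(3\ell)$, with $m$ counting only the remaining edges. So its nodes of degree at least 3 have total degree at most $|S|/\ell$. They are joined by at most $|S|/(2\ell)$ paths whose inner nodes have degree 2. At least half the vertices of $S$ lie inside these paths or on components that are cycles, and such cycles are longer than $\ell$.

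Hence there is a path $e_0,v_1,e_1,\dots,v_\ell,e_\ell$ whose inner nodes all have degree 2. Since there are no short cycles, $e_0$ and $e_\ell$ are distinct and both meet $S'=S\setminus\{v_1,\dots,v_\ell\}$. Take $\omega$ for $S'$, on an atomless probability space. Let $E_0$ and $E_\ell$ be the events that $e_0$ and $e_\ell$ are selected. Write $x_i=x_{e_i}$. We need events $E_1,\dots,E_{\ell-1}$ with $\Pr(E_i)=x_i$ such that any two consecutive events among $E_0,\dots,E_\ell$ are disjoint.

Let $T_i$ be $E_\ell$ for odd $i$, and its complement for even $i$. Choose $E_i$ disjoint from $E_{i-1}$ and with as much as possible of it inside $T_i$. Then $\mu_i=\Pr(E_i\setminus T_i)$ satisfies

$$\mu_i=\big(\mu_{i-1}+x_i-\Pr(T_i)\big)^+ .$$

The term $x_i-\Pr(T_i)$ vanishes for $i=\ell$, and two consecutive terms sum to at most $-\sigma$. So every sum of these terms over $j\le i\le\ell-1$ is nonpositive. For $j=1$ it is at most $-\sigma(\ell-1)/2\le-1$. Hence $\mu_{\ell-1}=0$, which says that $E_{\ell-1}$ is disjoint from $E_\ell$.

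Select $e_i$ on $E_i$. Cover each $v_i$ that remains uncovered by one of its unlinked edges, as before. ∥

**Corollary 4.2.** *Every loose point lies in $R_t$ for $t=\varepsilon_0n/(18D)$.*

*Proof.* Let $ax\le b\le t$ be valid, with $a\ge0$ integral. Every matching extends to an assignment, so the support of $a$ contains no matching with more than $b$ edges. It is therefore covered by at most $3b$ vertices. Its edges in $G$ then span a set $S$ of at most $18Db$ vertices. Among these edges, the vector $\omega$ of Proposition 4.1 selects a matching. So $a\omega\le b$, and we take expectations. ∥

To apply Proposition 4.1 repeatedly, we need sets whose surroundings are trees. Let $G'$ be a subgraph of $G$, with $m$ now computed in $G'$. Suppose that $\gamma\le1/10$ and that $m(X)\le(1+\gamma)|X|$ for $|X|\le N$. Put

$$\varphi(X)=(1+2\gamma)|X|-m(X).$$

Call $S$ *closed* if no superset of size at most $N$ has smaller $\varphi$. The empty set is closed. To *add seeds* to $S$ is to add some vertices and then pass to a superset of size at most $N$ that minimizes $\varphi$. The result is closed.

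The *depth* of a vertex is its distance from $S$ in $G'$. The *level* of an edge is the least depth of its vertices.

**Lemma 4.3.** *(a) A set grown from $\emptyset$ with a total of $k\le\gamma N/2$ seeds has at most $2k/\gamma$ vertices.*

*(b) Let $S$ be closed, and let $v$ have depth $j\ge1$, where $4\gamma j<1$ and $|S|+2j\le N$. Then exactly one edge at $v$, its* parent, *has level $j-1$. Every other edge at $v$, called a* child *of $v$, has its two other vertices at depth $j+1$.*

*Proof.* (a) Each seed raises $\varphi$ by at most 2, and $\varphi(S)\ge\gamma|S|$.

(b) Otherwise two edges at $v$ each contain another vertex of depth at most $j$, and one of these vertices has depth $j-1$. Add to $S$ the vertices of shortest paths to these two vertices, in order of depth, and add $v$ last. At most $2j$ vertices are added. Each raises $m$ by at least 1, and $v$ raises it by at least 2. So $\varphi$ changes by at most $4\gamma j-1<0$, a contradiction. ∥

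Suppose (b) applies for $j\le2$. Then a set of edges that all meet $S$, and that covers each vertex of $S$ exactly once, is a matching. Moreover, each vertex it leaves uncovered lies in at most one edge of $G'$ that contains a covered vertex.

## 5. Split Cuts

For $x\in P$, let $F(x)$ be the face of all points of $P$ whose support is contained in that of $x$.

Let $M$ be a matching of $G^*$ with at most $n/10$ edges, and let $G_1$ be the subgraph of $G^*$ induced by the uncovered vertices. Assume that each vertex of $G_1$ lies in at most two edges of $G\setminus G_1$. A *base point* for $M$ is a point of $P$ that equals 1 on $M$, is at least $\tau$ on $G_1$, and vanishes elsewhere. Base points are loose.

**Theorem 5.1.** *Fix $\delta>0$. For all large $n$, every base point $x^0$ lies in $SC^r(Q)$, where $r=\lfloor n^{1-2\zeta}\rfloor$ and $Q$ is the convex hull of the loose points $x\in F(x^0)$ with $\|x-x^0\|_2\le\delta\sqrt n$.*

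We work in $G_1$, and define closed sets with

$$N=n^{1-\zeta},\qquad\gamma=\frac{5\log D}{\zeta\log n}.$$

Proposition 3.5 permits this choice. Put $L=\lfloor1/(5\gamma)\rfloor$, so that Lemma 4.3(b) holds up to depth $L+1$. Choose a constant $L_0\ge2$ such that $\vartheta=(1-\tau/2)^{L_0}$ satisfies

$$16(L_0+2)\vartheta\le\tau^2 .\tag{5.1}$$

Put $\nu=n^{-\zeta/30}$. Then $(2/D)^{L-L_0}\le\nu$ and $n^{3/p}\nu\to0$.

A *state* is a pair $(x,S)$ in which $S$ is closed and $x$ is integral on the edges meeting $S$. The initial state is $(x^0,\emptyset)$. A vertex is *live* if no edge of value 1 covers it, and the *live graph* is the subgraph of $G_1$ induced by the live vertices. We change states by two kinds of steps. Each step replaces $x$ by a random point with mean $x$.

*Rounding.* Add seeds to $S$. Take $\omega$ from Proposition 4.1 for the new $S$, and put $y=\omega-x$ on the edges of level 0. For a child $f$ of a vertex $v$ with depth $j$ and parent $e$, put

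$$y_f=-y_e\frac{x_f}{1-x_e}\quad(1\le j\le L_0),\qquad\qquad y_f=-\frac{y_e}{\deg v-1}\quad(L_0<j\le L).$$

If $x_e=1$, then $y_e=0$ and we take $y_f=0$. Put $y=0$ elsewhere. Then $Ay$ is supported on the vertices of depth $L+1$.

The vertices of depth at least 2 induce a large subgraph of $G$. By Proposition 3.6(a), it carries a unique gradient $w$ with $Aw=-Ay$. The new point is $x+y+w$. Its mean is $x$, because $y$ and $w$ are linear in $\omega-x$.

*Shifting.* This step is described as part of a *round*. A round is given an integral pair $(a,b)$ with $b<ax<b+1$. Apply Proposition 3.6(c) to the restriction of $a$ to the live graph, which is large. We obtain $a^\perp$ and $a'$. On $F(x)$, the difference between $a$ and $a'$ is a linear function with a constant integer value.

- *Case 1: $\|a'\|_2\le C_2^2/\nu$.* Perform a rounding step, with one seed on each edge of the support of $a'$. There are at most $C_2^4/\nu^2$ such edges. In every outcome the value of $ax$ is an integer.

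- *Case 2: $\|a'\|_2>C_2^2/\nu$.* Shift $x$ by $t\,a^\perp/\|a^\perp\|_2^2$, where $t$ equals $b-ax$ or $b+1-ax$, with probabilities that give $t$ mean zero. The new value of $ax$ is $b$ or $b+1$. The shift has the form $g+w$, where $g=t\,a'/\|a^\perp\|_2^2$ and $w$ is a gradient on the live graph with $Aw=-Ag$. Since $a'$ is integral,
$$\|g\|_1\le C_2^2,\qquad\|g\|_\infty\le\nu .$$
Let $\bar g$ be the sum of the vectors $g$ of all shifts so far. Finish the round by a rounding step, with one seed on each live edge that has $|\bar g_f|\ge\nu$.

**Lemma 5.2.** *In every outcome of at most $r$ rounds, all steps are well defined. After each step, $x$ is a loose point of $F(x^0)$, its fractional edges are exactly those of the live graph, and $\|x-x^0\|_2^2=o(n)$ uniformly.*

*Proof.* We use induction on the steps. The equations $Ax=\mathbf 1$ are preserved by construction.

*The size of $S$.* Once an edge is seeded, its entry in $\bar g$ no longer changes. Hence $\|\bar g\|_\infty\le2\nu$ at all times, and Case 2 uses at most $C_2^2r/\nu$ seeds in all. By Lemma 4.3(a),

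$$|S|=O(r\nu^{-2}\log n)=o(N).$$

Thus Lemma 4.3(b) and Proposition 4.1 apply, and the subgraphs used in the steps are large.

*Two facts about the trees.* First, suppose that $S$ grows and an edge keeps its level $j\le L$. A shortest path from it to the old set is then a shortest path to the new set, so it follows the new parents. It ends in an edge that was already integral, where $y=0$. Hence $y$ vanishes along the path. So each edge receives a nonzero $y$ at most once at each level. Likewise, the parent of a vertex $v$ of depth at most $L+1$ receives a nonzero $y$ only when the depth of $v$ has just decreased.

Second, a vertex of depth at most $L_0$ keeps its parent for as long as it stays outside $S$. Indeed, its old shortest path to $S$ cannot begin with a new child, since depths would then increase all along that path.

*The invariant.* Divide each rounding step into a *major* change, namely $y$ on the levels up to $L_0$, followed by a *minor* change, namely the rest. Shifts are also minor changes. We prove that after each change:

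(i) every edge at a vertex of depth greater than $L_0$ has $|x_f-x^0_f|\le2\vartheta$;

(ii) for every live vertex of depth at most $L_0$, with parent $e$, and each of its children $f$,
$$\Big|\frac{x_f}{1-x_e}-\frac{x^0_f}{1-x^0_e}\Big|\le\frac\tau2 .$$

The ratio $x_f^0/(1-x_e^0)$ lies in $[\tau,1-\tau]$. The children of a covered vertex have value 0. So, by induction on the level, (i) and (ii) imply that every edge has value 1 or a value in $[0,1-\tau/2]$. They also imply that every live edge has value at least $\tau^2/4=\sigma$. Since live vertices have at least $D-3$ live edges, $x$ is loose after each step.

By (i), (ii), (5.1) and the second fact, all ratios used in a rounding step are at most $1-\tau/2$. So $|y|\le\vartheta$ on level $L_0$, and $|y|\le\vartheta(2/D)^{j-L_0}$ on each level $j>L_0$. By the first fact, the minor parts of the vectors $y$ change any one edge by at most $\vartheta/2$ in total.

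Each vertex has a nonzero entry of $Ay$ at most once, and that entry is at most $\nu$ in absolute value. The graphs carrying the gradients of the rounding steps are nested. So Lemma 3.7 applies to these gradients, with bound $\nu$.

Over any interval of time, the vectors $g$ sum to at most $4\nu$ in each coordinate. The live graphs are nested, so Lemma 3.7 applies to the gradients of the shifts, with bound $8D\nu$. Hence all the vectors $g$ and $w$ together change each coordinate by $o(1)$ over any interval of time.

We conclude that *over any interval, the minor changes to an edge sum to at most $\vartheta$ in absolute value*. An edge as in (i) has undergone at most one major change, at level $L_0$. This proves (i).

For (ii), consider the rounding step in which the vertex first reaches depth at most $L_0$. Just before it, the edges at the vertex are within $2\vartheta$ of $x^0$, by (i). From then on the parent $e$ is fixed. A major change leaves the ratio $x_f/(1-x_e)$ unaltered, and at most $L_0$ major changes affect these edges at all. After each of them $1-x_e\ge\tau/2$, and until the next one $x_e$ and $x_f$ move by at most $\vartheta$. Such a move alters the ratio by at most $8\vartheta/\tau$. The total drift is therefore at most $8(L_0+2)\vartheta/\tau$, which is at most $\tau/2$ by (5.1).

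*The distance from $x^0$.* The vectors $y$ are supported on edges of level at most $L$. There are $O(|S|(4D)^L)=o(n)$ of these, because $(4D)^L\le n^{2\zeta/25}$. All other coordinates have changed by $o(1)$. ∥

*Proof of Theorem 5.1.* Let $X_j$ be the set of points reachable in at most $j$ rounds. We show by induction on $j$ that $X_{r-j}\subseteq SC^j(Q)$. For $j=0$ this is Lemma 5.2.

Let $x\in X_{r-j-1}$, and let $(a,b)$ be integral. If $ax\notin(b,b+1)$, it suffices to note that $x\in X_{r-j}\subseteq SC^j(Q)$. Otherwise perform a round. In Case 1, $x$ is an average of points of $X_{r-j}$ at which $ax$ is an integer. In Case 2, $x$ is an average of two shifted points, at which $ax$ equals $b$ and $b+1$. Each of these is an average of points of $X_{r-j}$, and so lies in the convex set $SC^j(Q)$. Since $(a,b)$ was arbitrary, $x\in SC^{j+1}(Q)$. ∥

## 6. The Size of Branching Trees

It remains to find, in any small tree, a leaf whose face contains a cheap base point. In this section closed sets are taken in $G^*$, with $\gamma=1/10$ and $N=\varepsilon_0n$. This is permitted by (4.1).

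**Lemma 6.1.** *Let $\varepsilon>0$ be small enough. Let $S$ be closed with $|S|\le20\varepsilon n$. Let $M\subseteq G^*$ consist of edges that meet $S$ and cover each vertex of $S$ exactly once. Then $M$ has a base point of cost at most $z_{LP}+4\eta n/5$.*

*Proof.* By the remark after Lemma 4.3, $M$ is a matching, and each vertex of the graph $G_1$ it leaves uncovered lies in at most two edges of $G\setminus G_1$.

Restrict the vector $\bar x$ of Proposition 3.4 to $G_1$. It loses mass at most $3|S|+o(n)\le\beta n/2$. Apply Lemma 3.3 to this restriction, with $H'=H_0\cap G_1$ and with $y$ equal to $\tau$ on $G_1$. Then $x'+y+z$, together with the value 1 on $M$, is a base point.

We bound the cost of its four components, using (3.3) and the Cauchy–Schwarz inequality.

- We have $cx'\le z_{LP}+\eta n/5$.
- Since $0\le z\le\mathbf 1$, we have $cz\le(\xi n)^{1/2}(C_1D_0^3n/\lambda^2)^{1/2}\le\eta n/5$.
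- For large $D$, we have $cy\le D^{-3}\big(2T^2+\sqrt{C_1}(D_0^2+D^2)/\lambda\big)n\le\eta n/5$.
- Since $\sum_{e\in G}c_e^2=O(n)$, we have $c(M)=O(\sqrt\varepsilon\,n)$. This is at most $\eta n/5$ for small $\varepsilon$. ∥

*Proof of Theorem 1.1.* Take $\varepsilon\le\varepsilon_0/(18D)$ small enough for Lemma 6.1. Consider any branching tree with fewer than $2^{\varepsilon n}$ leaves. We walk down from the root, maintaining a pair $(S,M)$ as in Lemma 6.1 and the base point $x$ that it provides. The face $F(x)$ will always lie in the face of the current node. Initially $S=M=\emptyset$.

Suppose the current node branches on a set $U$ of edges through $v$. If $x(U)\in\{0,1\}$, go to the corresponding child and change nothing.

Otherwise add $v$ as a seed, and apply Proposition 4.1 to $x$ and the new set $S$. Since $0<x(U)<1$, both $\omega(U)=0$ and $\omega(U)=1$ occur with positive probability. Go to a child that has at most half of the leaves below the current node, and let $M$ be the edge set of an outcome $\omega$ that agrees with this child. The new $M$ contains the old one and lies in the support of $x$. So the support of the new base point is contained in the old support, and all branching constraints so far hold on its face.

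The second alternative occurs fewer than $\varepsilon n$ times. By Lemma 4.3(a), $|S|\le20\varepsilon n$ throughout. We therefore reach a leaf whose face $F$ contains $F(x)$, for a base point $x$ of cost at most $z_{LP}+4\eta n/5$.

Choose the constant $\delta$ so that moving a distance $\delta\sqrt n$ within the coordinates of $G$ changes the cost by less than $\eta n/5$. This is possible because $\sum_{e\in G}c_e^2=O(n)$. By Corollary 4.2, the set $Q$ of Theorem 5.1 is then contained in

$$R_{\varepsilon n}\cap F\cap\{x':cx'<z_{LP}+\eta n\}.$$

By Theorem 5.1, the $r$-th split closure of this set contains $x$. So the tree does not certify $z_{LP}+\eta n$. ∥

*Proof of Corollary 1.3.* The lower bound follows from Theorems 1.1 and 1.2, with $\eta=0.0003$.

For the upper bound, order $I$ and always branch on an unfixed variable at the first vertex of $I$ that is not yet covered. Stop when the face is empty or the edges fixed at 1 cost at least $z_{IP}$. At each internal node, the edges fixed at 1 form a matching of the first $j$ vertices of $I$, for some $j$, of cost less than $z_{IP}$. Each such matching occurs at no more than $n^2$ internal nodes.

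By Lemma 3.1, w.h.p. $z_{IP}\le Cn$ with $C=\sqrt{C_1}$. The expected number of these matchings with cost at most $Cn$ is at most

$$\sum_jn^{2j}\frac{(C/n)^j}{j!}\le\exp(Cn).$$

Markov's inequality completes the proof. ∥
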